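\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amssymb}
\usepackage{amsfonts}
\usepackage{mathtools}
\usepackage{hyperref}

\newtheorem{prop}{Proposition}
\DeclareMathOperator{\rk}{rk}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\df}{def}
\newcommand{\F}{\mathbb{F}_q}
\newcommand{\bA}{\mathbb{A}}
\newcommand{\bK}{\mathbb{K}}
\newcommand{\bL}{\mathbb{L}}
\newcommand{\bM}{\mathbb{M}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\fp}{\mathfrak{p}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{Random Toeplitz graphs of large constant degree are asymptotically Ramanujan}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Random Toeplitz graphs of large constant degree}
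\institute{}
\maketitle

\begin{abstract}
Let $d$ independent random invertible $k\times k$ Toeplitz matrices over $\F$ act on the non-zero vectors of $\F^k$. This gives a $2d$-regular graph on $q^k-1$ vertices that is described by only $d(2k-1)$ field elements. Caillat-Grenier introduced this model and observed numerically that its second eigenvalue is close to the Ramanujan threshold.

We prove this for large degree. For every fixed $q$ (including $q=2$) and every fixed $d\ge d_0(q)$, with probability tending to $1$ as $k\to\infty$, all non-trivial eigenvalues have absolute value at most $(1+d^{-1/500})\,2\sqrt{2d-1}$. The leading term is optimal. The proof uses the displacement structure of Toeplitz matrices to show that only a polynomially small fraction of the eigenvalues can be too large. These eigenvalues are then eliminated by adding the generators one at a time.
\end{abstract}

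\section{Introduction}

The quality of a regular graph as an expander is commonly measured by the largest absolute value $\lambda$ of its non-trivial eigenvalues. For graphs of degree $2d$ on a growing number $n$ of vertices, the Alon--Boppana bound gives $\lambda\ge2\sqrt{2d-1}-o(1)$ (\cite{nilli}). The graph formed by $d$ random permutations comes close to this threshold. After the work of Broder and Shamir \cite{broder-shamir}, Friedman showed that its $\lambda$ is asymptotic to $2\sqrt{2d-1}$ for large fixed $d$ (\cite{friedman91}), and later that $\lambda\le 2\sqrt{2d-1}+o(1)$ for every fixed $d$ (\cite{friedman08}). Such a graph costs $\Theta(dn\log n)$ random bits, which rules it out when $n$ is exponential in the available memory.

Caillat-Grenier \cite{cg} proposed to use linear permutations of a vector space over a finite field, and in particular Toeplitz matrices. The latter need only $O(d\log n)$ random bits, and are applied to a vector by one polynomial multiplication. In the experiments of \cite{cg} they perform almost as well as random permutations, and that paper singles them out as a way to reach nearly optimal expansion with $O(d\log n)$ bits. The bound stated there for the normalized second eigenvalue is $e\sqrt{\ln n/d}$, which says nothing when $d$ is fixed.

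We prove the analog of the first theorem of Friedman for this model. If the field is fixed and $d$ is a sufficiently large constant, then with high probability
\[
\lambda\le(1+d^{-1/500})\,2\sqrt{2d-1}.
\]
We do not obtain the exact threshold for a given $d$, and we prove nothing for small~$d$.

Let us mention the closest results for other models. Eberhard and Jezernik \cite{ej} proved a uniform spectral gap for the Schreier graph of $d\ge q^{C}$ \emph{uniform} elements of $GL_k(\F)$, which use $dk^2$ field elements. The inequalities of Brailovskaya and van Handel \cite{bvh}, derandomized by Wang, Lau and Zhou \cite{wlz}, give the optimal leading term in great generality, provided that the degree is at least polylogarithmic in $n$. There are also graphs designed to be Ramanujan or nearly so, through number theory (\cite{lps}) or iterated lifts (\cite{mop}).

The difficulty with Toeplitz matrices is that such a matrix is essentially determined by its values on two typical vectors. The trace method of \cite{broder-shamir,cg,ej} follows a walk of length about $\log n$ and needs new randomness at most of the steps. Here none is left once every generator has been used twice.

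Our proof has two stages, as in the arguments of Sarnak--Xue \cite{sx} and Bourgain--Gamburd \cite{bg}. The first stage shows that there are at most $n^{1-c(q,d)}$ large eigenvalues. A Toeplitz matrix commutes with the shift up to rank two. We show that a small subgraph with a large eigenvalue contains a closed walk whose label is far from commuting with a power of the shift. Such a label fixes few vectors, so these subgraphs are rare. In \cite{sx,bg} the second stage uses the multiplicity of eigenvalues, which is not available here. We show instead that a new generator moves any small subspace far from itself. As a result, the large eigenvalues grow no faster than the edge of the spectrum of the tree, except for jumps of bounded size, and each jump is made by a polynomially small fraction of them.

\paragraph{\textbf{Paper content.}} Section~\ref{s:models} defines the graphs and gives two algebraic descriptions of random Toeplitz matrices. In Section~\ref{s:bounds} we state the main result (Theorem~\ref{th:main}) and deduce it from four propositions, which are proved afterwards. Proposition~\ref{p:step} is a deterministic statement on adding one generator. Proposition~\ref{p:balanced} concerns short words in random Toeplitz matrices. Propositions~\ref{p:few} and~\ref{p:links} correspond to the two stages above. Section~\ref{s:final} lists what remains open.

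\section{Models for random Toeplitz graphs}\label{s:models}

Throughout, $q$ and $d$ are fixed, $k\to\infty$ and $n=q^k$. The symbols $O(\cdot)$ and $o(\cdot)$ refer to this limit and may depend on $q$ and $d$. The letters $C$ and $c_0$ denote positive absolute constants. ``With high probability'' means with probability $1-o(1)$. We fix a non-trivial additive character $\psi$ of $\F$.

\subsection{Graphs from Toeplitz matrices}

\begin{definition}[Random Toeplitz graph]
Choose $T_1,\dots,T_d$ independently and uniformly among the invertible $k\times k$ Toeplitz matrices over $\F$. The random Toeplitz graph has vertex set $\F^k\setminus\{0\}$ and an undirected edge $(x,T_ix)$ for each $x$ and $i$. Loops and multiple edges are kept.
\end{definition}

A uniform Toeplitz matrix is invertible with probability $1-1/q$ (see \cite{ggr}). Hence an event that has probability $o(1)$ for uniform Toeplitz matrices also has probability $o(1)$ for invertible ones.

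For a linear map $\Lambda$ between finite vector spaces, $[\Lambda]$ is the operator between their $\ell^2$ spaces that sends the point mass at $x$ to the point mass at $\Lambda x$. We put $U_i=[T_i]$ and
\begin{equation}\label{eq:As}
A_s=\sum_{i\le s}(U_i+U_i^*)\qquad(0\le s\le d).
\end{equation}
The non-trivial eigenvalues of the graph are the eigenvalues of $A_d$ on the space $\ell^2_0$ of functions that vanish at $0$ and have sum zero.

\subsection{Toeplitz matrices and the shift}

Let $\cP_R$ be the space of polynomials in $\F[z]$ of degree less than $R$, and identify $\F^k$ with $V=\cP_k$. A Toeplitz matrix $T$ multiplies $x\in V$ by a series $\tau=\sum_{i\in\mathbb{Z}}\tau^{(i)}z^i$ and keeps the terms of degree $0,\dots,k-1$. The shift $Z$ is the case $\tau=z$; it makes $V$ an $\F[z]$-module.

Let $\langle y,x\rangle$ be the coefficient of $z^{k-1}$ in $yx$. Toeplitz matrices are self-adjoint for this pairing. They are exactly the matrices for which $\langle y,Tx\rangle$ is a linear function of the product $yx\in\cP_{2k-1}$. With $\tau^\flat=\sum_{0<i<k}\tau^{(i-k)}z^i$, a direct computation gives
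\begin{equation}\label{eq:comm}
(TZ-ZT)x=\langle\tau^\flat,x\rangle\,1-\langle1,x\rangle\,\tau^\flat .
\end{equation}

We use the same symbol for a word $w$ in the $T_i^{\pm1}$ and for the matrix it defines, and $|w|$ is its length. The adjoint $w^*$ is the reversed word, and $\bar w=(w^*)^{-1}$ is obtained by inverting every letter.

The \emph{displacement rank} (\cite{kkm}) of an $\F$-linear map $\Lambda$ between $\F[z]$-modules is $\rk(\Lambda z-z\Lambda)$. For a word $w$ it is at most $2|w|$. For a list $\cB$ of vectors in an $\F[z]$-module, let $\cP_R\cB$ be the span of the vectors $py$ with $p\in\cP_R$, $y\in\cB$. The \emph{defect}
\[
\df_R(\cB)=R|\cB|-\dim\cP_R\cB
\]
is the dimension of the kernel of the evaluation map $\cP_R^{\cB}\to\cP_R\cB$. Two facts will be used repeatedly.
\begin{itemize}
\item[(D1)] $\df_R(\cB)/R$ is non-decreasing in $R$, because $\dim\cP_R\cB$ is concave in $R$.
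\item[(D2)] If $\Lambda$ has displacement rank $E$, then the images of all the maps $\Lambda p-p\Lambda$, $p\in\cP_R$, lie in the space $\cP_R\im(\Lambda z-z\Lambda)$, of dimension at most $ER$.
\end{itemize}

A \emph{tree} is a finite subset $\Gamma\ni1$ of the free group that is connected by the edges $w\to T_iw$. If it has $N$ edges, it has $2N+1$ \emph{boundary forms}: $x\mapsto\langle1,wx\rangle$ for each $w\in\Gamma$, and $x\mapsto\langle\tau_i^\flat,wx\rangle$ for each edge $w\to T_iw$. The pairing identifies them with vectors of $V$.

\begin{definition}[Balanced tuple]
A tuple $(T_1,\dots,T_s)$ is \emph{balanced} if its matrices are invertible and, for every tree $\Gamma$ in these letters with $1\le N\le k^{1/10}$ edges, the following holds with $\Delta=\lfloor k/4N\rfloor$.
\begin{itemize}
\item[\textup{(B1)}] The list $\cB$ of boundary forms has $\df_\Delta(\cB)=0$.
\item[\textup{(B2)}] For every field $\bM=\F[z]/(\fp)$ with $\fp\ne z$ monic, the image of the map $V\to\bM^\Gamma$, $x\mapsto(wx\bmod\fp)_{w\in\Gamma}$, contains $\cP_\Delta\beta$ for some $\bM$-basis $\beta$ of $\bM^\Gamma$.
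\end{itemize}
\end{definition}

By projection, (B2) also holds for every subset of $\Gamma$, with the same $\Delta$.

\subsection{Field model}

In the next description both $T$ and $T^{-1}$ have a simple form. It is a variant of the classical correspondence between Hankel matrices and rational functions (see \cite{ggr}).

Let $j=\lceil\ln^2k\rceil$, and let $l=0$ or $l=\lfloor\theta k\rfloor$ for a fixed $0<\theta<1/2$. Choose uniformly random monic irreducible polynomials $\fp$ and $\fp'$ of degrees $l$ and $k+j-l$. Put
\[
\bL=\F[z]/(\fp),\qquad\bK=\F[z]/(\fp'),\qquad\bA=\F[z]/(\fp\fp')=\bL\oplus\bK .
\]
If $l=0$, then $\fp=1$ and $\bA=\bK$. We give $\bA$ the pairing $\Tr(xy)$, where $\Tr$ is the trace to $\F$. Then $\bL\perp\bK$, and we write $\pi_\bL,\pi_\bK$ for the projections. Choose a uniform unit $a\in\bA$ and define $T=T(a)$ by $\langle y,Tx\rangle=\Tr(axy)$.

\begin{lemma}\label{l:tv}
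The law of $T(a)$ is at total variation distance $o(1)$ from the uniform law on Toeplitz matrices.
\end{lemma}
\begin{proof}
Its Fourier coefficient at $0\ne p\in\cP_{2k-1}$ is $\E\,\psi(\Tr(ap))$, a product with one factor for each field. Since $p$ has $O(1)$ irreducible factors of degree $\deg\fp'$, we have $\fp'\mid p$ with probability $O(k/|\bK|)$. Otherwise the average over $\bK^*$ is $-1/(|\bK|-1)$. The same holds for $\bL$. So the coefficient is $O(k^2q^{-k-j})$, and the sum of the squares is $O(k^4q^{-2j})=o(1)$.
\qed\end{proof}

Let $\hat V=V\oplus\cP_j$, with the orthogonal sum of $\langle\cdot,\cdot\rangle$ and the standard pairing on $\cP_j$. Define isomorphisms $\hat\iota_\pm:\hat V\to\bA$ by $\hat\iota_+(x,x')=x+z^kx'$ and $\hat\iota_-=(\hat\iota_+^*)^{-1}$. Let $\iota_\pm$ be their restrictions to $V$. Then $T=\iota_+^*a\iota_+$ and $\iota_+^*\iota_-=1$.

Write $\Lambda\approx\Lambda'$ if $\rk(\Lambda-\Lambda')=O(j)$. The map $\iota_+$ has displacement rank $1$, and $\dim\ker\iota_+^*=j$. It follows that, for $e=\pm1$ and invertible $T$,
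\begin{equation}\label{eq:iota}
\iota_eZ\approx z\iota_e,\qquad\iota_-\approx a\,\iota_+T^{-1},\qquad T^e\approx\iota_e^*\,a^e\,\iota_e .
\end{equation}
We will also use Weil's bound for Kloosterman sums (\cite{weil}). For a finite extension $\bM$ of $\F$ and $(x,y)\in\bM^2\setminus\{0\}$ it gives
\begin{equation}\label{eq:weil}
\big|\E_{b\in\bM^*}\,\psi(\Tr(bx+b^{-1}y))\big|\le3|\bM|^{-1/2}.
\end{equation}

\section{Spectral bounds}\label{s:bounds}

\subsection{Spectral bound for random Toeplitz graphs}

\begin{theorem}\label{th:main}
For every prime power $q$ there is $d_0(q)$ such that the following holds for every fixed $d\ge d_0(q)$. With probability tending to $1$ as $k\to\infty$, every non-trivial eigenvalue $\lambda$ of the $2d$-regular random Toeplitz graph on $\F^k\setminus\{0\}$ satisfies
\[
|\lambda|\le(1+d^{-1/500})\,2\sqrt{2d-1}.
\]
\end{theorem}

From now on $d$ is large enough in terms of $q$. We set
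\begin{gather*}
\epsilon=d^{-1/400},\qquad h=2\lceil\epsilon^{-1}\ln d\rceil,\qquad\delta=(2d)^{-h-1},\\
\sigma_s=\sqrt{8s+\epsilon d},\qquad\lambda_m(s)=(1+(\kappa+1)\epsilon)\,\sigma_s+4m .
\end{gather*}
The parameter $\kappa$ will be $1$ in the first stage and $4$ in the second.

The \emph{short links} of the letter $T_{s+1}$ are the words $T_{s+1}^{\pm1}$. Its \emph{long links} are the words $T_{s+1}^e\,u\,T_{s+1}^{e'}$ that are non-trivial in the free group. Here $e,e'=\pm1$, and $u$ is a word of length at most $h$ in the first $s$ letters and their inverses, possibly empty or not reduced.

The first statement concerns arbitrary contractions $U_i$ of a finite-dimensional Hilbert space. We define $A_s$ by \eqref{eq:As}, and $U_g$ by substituting $U_i$ for $T_i$ and $U_i^*$ for $T_i^{-1}$ in the word $g$.

\begin{prop}\label{p:step}
Let $\kappa\in\{1,4\}$, $0\le s<d$ and $m\ge0$. Let $P_0$ and $P$ be the spectral projectors of $A_s$ for $\{|x|>(1+\kappa\epsilon)\sigma_s\}$ and $\{|x|>\lambda_m(s)+1\}$. Suppose that $\im P$ has a subspace of codimension $N$ whose unit vectors $v$ satisfy
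\[
|\langle v,A_sv\rangle|\le\lambda_{m+1}(s),\qquad\|P_0U_gv\|\le\delta,\qquad|\langle v,U_{g'}v\rangle|\le\delta
\]
for all short links $g$ and long links $g'$ of $T_{s+1}$. Then $A_{s+1}$ has at most $2N$ eigenvalues of absolute value greater than $\lambda_{m+1}(s+1)$.
\end{prop}

The other three statements concern random invertible Toeplitz matrices.

\begin{prop}\label{p:balanced}
With high probability $(T_1,\dots,T_d)$ is balanced.
\end{prop}

\begin{prop}\label{p:few}
There is $\theta=\theta(q,d)$ with $d^{-0.41}\le\theta\le1/(4h+8)$ such that, with high probability, each $A_s$ has at most $n^{1-5\theta}$ eigenvalues on $\ell^2_0$ of absolute value greater than $(1+4\epsilon)\sigma_s$.
\end{prop}

\begin{prop}\label{p:links}
Fix $0<\theta\le1/(4h+8)$ and $s<d$. Let $(T_1,\dots,T_s)$ be a given balanced tuple, and let $P\le P_0$ be given orthogonal projectors on $\ell^2_0$ with $\rk P_0\le n^{1-5\theta}$. With high probability over $T_{s+1}$, uniformly in these data, either $(T_1,\dots,T_{s+1})$ is not balanced or
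\[
\|P_0U_gP\|_2^2\le n^{-\theta/3}\rk P\qquad\text{and}\qquad\|PU_{g'}P\|_2^2\le n^{-\theta/3}\rk P
\]
for all short links $g$ and long links $g'$ of $T_{s+1}$. Here $\|\cdot\|_2$ is the Hilbert--Schmidt norm.
\end{prop}

\subsection{Proof of Theorem \ref{th:main}}

Take $\kappa=4$, take $\theta$ from Proposition~\ref{p:few}, and let $m_0=\lceil4/\theta\rceil$. Let $N_m(s)$ be the number of eigenvalues of $A_s$ on $\ell^2_0$ of absolute value greater than $\lambda_m(s)$. Note that $N_m(0)=0$.

The projectors $P_0$ and $P$ of Proposition~\ref{p:step} depend only on $T_1,\dots,T_s$, and $\rk P\le N_m(s)$. By Propositions~\ref{p:balanced}, \ref{p:few} and~\ref{p:links}, with high probability the two Hilbert--Schmidt bounds hold for all $s<d$ and $m<m_0$. Each of the $O(1)$ operators $P_0U_gP$ and $PU_{g'}P$ then has at most $\delta^{-2}n^{-\theta/3}N_m(s)$ singular values greater than $\delta$.

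Consider the subspace of $\im P$ orthogonal to the corresponding right singular vectors and to the eigenvectors counted by $N_{m+1}(s)$. Proposition~\ref{p:step} applies to it and gives
\[
N_{m+1}(s+1)\le2N_{m+1}(s)+O(n^{-\theta/3})\,N_m(s).
\]
Hence $\max_sN_{m+1}(s)=O(n^{-\theta/3})\max_sN_m(s)$, and $N_{m_0}(d)=O(n^{-1/3})$ is zero for large $k$. Finally, $4m_0\le20\,d^{0.41}\le\epsilon\sqrt d$, so
\[
\lambda_{m_0}(d)\le(1+5\epsilon)\sqrt{(8+\epsilon)d}+\epsilon\sqrt d\le(1+d^{-1/500})\,2\sqrt{2d-1}.
\]
This proves the theorem.

\subsection{Proof of Proposition \ref{p:step}}

The argument moves a barrier each time a term is added, in the spirit of \cite{bss}. The hypotheses do not change when every $U_i$ is replaced by $-U_i$. So it suffices to show that at most $N$ eigenvalues exceed $\lambda=\lambda_{m+1}(s+1)$.

Write $A=A_s$, $X=U_{s+1}+U_{s+1}^*$, $Q=1-P$ and $b=(1+\kappa\epsilon)\sigma_s$. Since $\|X\|\le2$ and $\lambda\ge\lambda_m(s)+4$, the operator $G=(\lambda-A-QXQ)^{-1}$ on $\im Q$ is positive and has norm at most $1$. The number of eigenvalues of $A+X$ above $\lambda$ is therefore the number of negative eigenvalues of the Schur complement
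\[
S=\lambda-PAP-PXP-PXQ\,G\,QXP\qquad\text{on }\im P .
\]
We show that $\langle v,Sv\rangle>0$ for every unit vector $v$ of the given subspace.

Let $\xi=Xv$ and $\xi_0=(1-P_0)\xi$, so that $\|\xi-\xi_0\|\le2\delta$. Then
\[
\langle v,Sv\rangle\ge\lambda-\lambda_{m+1}(s)-\langle\xi_0,G\xi_0\rangle-C\delta .
\]
With $G_0=(\lambda-A)^{-1}$ and $X'=QXQ$ on $\im Q$, we have $G=G_0+G_0(X'+X'GX')G_0$. Also $\|G_0\xi_0\|\le2/(\lambda-b)$ and $\lambda-b\ge\epsilon\sigma_s\ge\sqrt{\epsilon^3d}$. Thus
\[
\langle\xi_0,G\xi_0\rangle\le\langle\xi_0,G_0\xi_0\rangle+24/(\epsilon^3d).
\]
Let $p(x)=\sum_{i=0}^hx^i/\lambda^{i+1}$. Since $b/\lambda\le1-\epsilon/2$, this polynomial is within $1/d$ of $1/(\lambda-x)$ on $[-b,b]$. It is non-negative on $\mathbb{R}$ because $h$ is even. Hence
\[
\langle\xi_0,G_0\xi_0\rangle\le\langle v,Xp(A)Xv\rangle+4/d .
\]
Expand $Xp(A)X$ into words. The words that are non-trivial in the free group are long links, and they contribute at most $C(2d)^h\delta\le C/d$. The product $XA^{2i}X$ contains at most $2\,\mathrm{Cat}_i\,(2s)^i$ trivial words, where $\mathrm{Cat}_i$ is the Catalan number, and odd powers of $A$ give none. As $\lambda^2\ge8s$ and $\sum_i\mathrm{Cat}_i4^{-i}=2$, the trivial words contribute at most $4/\lambda$.

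On the other hand $\sigma_{s+1}-\sigma_s\ge4/\sigma_{s+1}$, which gives $\lambda-\lambda_{m+1}(s)\ge4/\lambda+2\epsilon/\sqrt d$. Altogether $\langle v,Sv\rangle\ge2\epsilon/\sqrt d-C/(\epsilon^3d)>0$.

\subsection{Proof of Proposition \ref{p:balanced}}

We attach to each tree a vector bundle on the projective line and show that it splits almost evenly. Write the series of $T_i$ as $\tau_i^++\tau_i^-$, with $\tau_i^+\in\F[[z]]$ and $\tau_i^-\in\F[[1/z]]$ independent and uniform. We do not condition on invertibility for now.

Fix a tree $\Gamma$ with $N\le k^{1/10}$ edges and put $\nu=2N+1$. Give $\F(z)^\nu$ a coordinate $x_w$ for each vertex and a coordinate $y_e$ for each edge $e:w\to w'=T_iw$. Let $\cE$ be the bundle that is the standard trivial bundle away from $0$ and $\infty$, and whose local sections at these two points are given by
\begin{align*}
x_w&\in\F[[z]],& y_e-\tau_i^+x_w&\in z^k\,\F[[z]]&&\text{at }0,\\
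x_w&\in z^{k-1}\F[[1/z]],& x_{w'}-y_e-\tau_i^-x_w&\in z^{-1}\F[[1/z]]&&\text{at }\infty.
\end{align*}
In a global section, $x_w\in V$, the polynomial $y_e$ is determined by the condition at $\infty$, and the condition at $0$ then says that $x_{w'}=T_ix_w$. So for invertible $T_i$ the global sections correspond to the vectors $x\in V$, through $x_w=wx$.

For a subspace $U\subseteq\F(z)^\nu$, let $\chi(U)$ be the degree plus the rank of the saturated subbundle that it defines. For the whole space, $\chi=-Nk+(N+1)(k-1)-N+\nu=k$. The function
\[
\varphi(U)=\frac k\nu\dim U-\chi(U)
\]
is submodular, and it vanishes on $0$ and on the whole space.

\smallskip\noindent
\emph{Claim 1: If the $\tau_i^\pm$ are replaced by independent indeterminates, regarded as constants, then $\varphi(U)\ge0$ for all $U\subseteq\overline{\mathbb{F}}_q(z)^\nu$.}

\begin{proof}
Suppose that the minimum of $\varphi$ is negative. As in the Harder--Narasimhan filtration, submodularity gives a largest minimizer $U$, and it is preserved by the symmetries of $\varphi$. The substitutions $z\mapsto cz$, $c\in\overline{\mathbb{F}}_q^*$, are symmetries. Hence the reduced echelon basis of $U$ has constant entries, and we regard $U$ as a subspace of $\overline{\mathbb{F}}_q^{\,\nu}$.

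Let $(S_ix)_e=x_w$ if $e$ is an edge $w\to T_iw$, and $(S_ix)_e=0$ otherwise. The map $(x,y)\mapsto(x,y+S_ix)$ is also a symmetry, since it only replaces $\tau_i^\pm$ by $\tau_i^\pm\pm1$. Therefore
\begin{equation}\label{eq:shear}
(x,y)\in U\implies(0,S_ix)\in U .
\end{equation}
Let $Y_+$ and $Y_-$ be the images of $U$ under $(y_e)_e$ and $(x_{w'}-y_e)_e$. By \eqref{eq:shear}, both contain $S_ix$ for all $(x,y)\in U$. If $\rho_+$ and $\rho_-$ are the ranks on $U$ of $(y_e-\tau_i^+x_w)_e$ and $(x_{w'}-y_e-\tau_i^-x_w)_e$, the local conditions give $\chi(U)=k(\dim U-\rho_+-\rho_-)$. Setting $\tau^\pm=0$ shows that $\rho_\pm\ge\dim Y_\pm$. Since $\chi(U)>0$, we get $\dim U>\dim Y_++\dim Y_-$.

Choose a finite quotient $G$ of the free group in which the elements of $\Gamma$ remain distinct, and let $\mathcal{R}=\overline{\mathbb{F}}_q[G]$. Let the letters act on $\mathcal{R}$ by left multiplication. The map
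\[
(x,y)\mapsto(y_e,\ x_{w'}-y_e-T_ix_w)_e
\]
sends $U\otimes\mathcal{R}$ into $(Y_+\oplus Y_-)\otimes\mathcal{R}$, so its kernel there has dimension at least $|G|$. Its kernel on all of $\mathcal{R}^\nu$ is $\{y=0,\ x_w=wx_1\}$, of dimension $|G|$. Thus $U\otimes\mathcal{R}$ contains the vector $y=0$, $x_w=w$. Taking coefficients of group elements, $U$ contains every coordinate vector of type $x_w$, and by \eqref{eq:shear} every one of type $y_e$. So $U$ is the whole space and $\varphi(U)=0$, a contradiction.
\qed\end{proof}

\noindent
\emph{Claim 2: For random $\tau_i^\pm$ we have $\varphi(U)\ge-k^{0.7}$ for all $U$, except with probability at most $4dN^2q^{-\sqrt k/(2dN)}$.}

\begin{proof}
This is the non-divergence argument of Kleinbock and Margulis \cite{km}, in ultrametric form (see \cite{kt,ghosh}). Let $\omega$ be a primitive Pl\"ucker vector of $U$ over $\F[z]$. The degree of the subbundle is $-\log_q\|\omega\|_0-\log_q\|\omega\|_\infty$, where each norm is the largest absolute value of the Pl\"ucker coordinates in the local basis of $\cE$ given by the conditions above. These coordinates are polynomials of degree at most $N$ in the $\tau_i^+$, respectively in the $\tau_i^-$.

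Reveal the coefficients of the $\tau_i^\pm$ one place at a time. After $p$ places, write $\tau_i^\pm$ as a known part plus $z^{\pm p}X_i^\pm$. Define $\varphi_p(U)$ like $\varphi(U)$, using for each coordinate its Gauss norm (its largest coefficient) as a polynomial in the $X_i^\pm$. Then $\varphi_0\ge0$ by Claim~1, $\varphi_p-2N\le\varphi_{p+1}\le\varphi_p$, and $\varphi_p(U)\to\varphi(U)$.

For a polynomial of degree at most $N$ in one variable and a uniform integral point, the value is less than $q^{-x}$ times the Gauss norm with probability at most $Nq^{-x/N}$. Indeed, the point must be within $q^{-x/N}$ of a root. By induction, the bound for $d$ variables is $dNq^{-x/(dN)}$. Hence, given the first $p$ places, the event $\varphi(U)<\varphi_p(U)-\sqrt k$ has probability at most $2dNq^{-\sqrt k/(2dN)}$.

We build a flag, starting with $0$ and the whole space. At time $p$, as long as some new subspace $U$ is comparable with all members of the flag and has $\varphi_p(U)<0$, we add one such subspace. It was not added at time $p-1$, so $\varphi_p(U)\ge-2N$. There are at most $2N$ additions. Outside an event of the stated probability, the final flag $F_0\subset F_1\subset\cdots$ thus satisfies $-2N-\sqrt k\le\varphi(F_i)\le0$. Every other subspace comparable with all the $F_i$ has $\varphi\ge0$. For an arbitrary $U$, submodularity gives
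\[
\varphi(U\cap F_i)-\varphi(U\cap F_{i-1})\ge\varphi\big((U\cap F_i)+F_{i-1}\big)-\varphi(F_{i-1})\ge-2N-\sqrt k .
\]
Summing over $i$ proves the claim.
\qed\end{proof}

There are at most $(2d)^{2N}$ trees with $N$ edges, so with high probability Claim~2 holds for all trees with $N\le k^{1/10}$. We now assume this and take the $T_i$ invertible. By the Birkhoff--Grothendieck theorem, $\cE\cong\bigoplus_i\mathcal{O}(a_i)$. Claim~2 for the sum of all summands but one gives $a_i+1\ge k/\nu-k^{0.7}$, so $a_i\ge\Delta$.

The boundary forms vanish at $x$ exactly when its section vanishes at $\infty$. In that case the section of $Zx$ is $z$ times the section of $x$. So the annihilator of $\cP_\Delta\cB$ consists of the sections vanishing to order $\Delta$ at $\infty$. It has codimension $\nu\Delta$, which is (B1). Next, choose in each summand a global section with no zero on the affine line. These sections span the fiber at $\fp$, and their multiples by $\cP_\Delta$ are global sections. This gives (B2).

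\subsection{Long links in the field model}

Let $(T_1,\dots,T_s)$ be balanced and draw $T=T_{s+1}$ from the field model. We call $(\fp,\fp')$ \emph{admissible} if $(T_1,\dots,T_s,T(a))$ is balanced for at least one unit $a$. For a long link $g=T^euT^{e'}$, put $\tilde u=\hat\iota_e(u\oplus1)\hat\iota_{e'}^*\in GL(\bA)$. This map does not depend on $a$. By \eqref{eq:iota}, for invertible $T$,
\begin{equation}\label{eq:link}
g\approx\iota_e^*\,a^e\,\tilde u\,a^{e'}\,\iota_{e'},\qquad\tilde uz\approx z\tilde u .
\end{equation}

\begin{lemma}\label{l:block}
If $0<l\le k/(4h+8)$ and $(\fp,\fp')$ is admissible, then $\bL\cap\tilde u\bL$ and $\bL\cap\tilde u^*\bL$ have dimension $O(j)$.
\end{lemma}
\begin{proof}
Choose $a$ for which the tuple is balanced. The word $w=T^{(1+e)/2}uT^{(e'-1)/2}$ is non-trivial in the free group. By (B2), the map $x\mapsto(x,w^*x)\bmod\fp$ is onto $\bL^2$. The space $E=\iota_+^*\bL$ is the annihilator of the multiples of $\fp$, so $E\cap wE=0$. By \eqref{eq:iota},
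\[
\iota_+^*\,a^{(1+e)/2}\,\tilde u\approx w\,\iota_+^*\,a^{(1-e')/2}.
\]
On $\bL\cap\tilde u^{-1}\bL$ the left side takes values in $E$, and the right side is an injective map to $wE$. This gives the first bound. The second is the first one for the link $g^*$.
\qed\end{proof}

\subsection{Proof of Proposition \ref{p:few}}

We first show that a graph with a large eigenvalue contains certain families of paths, which we call combs. We then show that the vectors attached to a comb are almost independent. Finally we use this to find closed walks whose labels fix few vectors. The parameters are
\begin{gather*}
D=\lceil2\epsilon^{-1}\ln(2/\delta)\rceil,\qquad r=\lceil24\log_2(2d)\rceil,\qquad\gamma_m=\tfrac14D^{-3m},\qquad\eta_m=\tfrac1{100}32^{m-27},\\
t=\lfloor(\gamma_{27}k/r)^{1/30}\rfloor,\qquad S_m=t^{m+3},\qquad R_m=\lfloor\gamma_mk/S_m\rfloor\qquad(0\le m\le27).
\end{gather*}
Thus $h+2\le D\le C(\epsilon^{-1}\ln d)^2$, $j\le t$, $t^3\le k^{1/10}$, $R_m\ge r$, and $R_mS_m\ge\gamma_mk/2$.

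\begin{definition}[Comb]
A $0$-comb is a single pair $(1,v)$, where $v$ is a reduced word of length $t^3$. An $(m+1)$-comb is a list of pairs
\[
(u_i\,g\,p_i\,w,\ v),\qquad1\le i\le t,\quad(w,v)\in\cT_i .
\]
Here $g$ is a short or long link of some letter $T_{s+1}$, and all other data use only the first $s$ letters. The $\cT_i$ are $m$-combs, $|p_i|\le t$, and the $u_i$ are distinct reduced words having at most $2Dt$ distinct non-empty prefixes in total.
\end{definition}

An $m$-comb has $t^m$ pairs $(w,v)$, and each has $|w|=O(t)$.

A \emph{labeled graph} $H$ on $s$ letters is a finite set with $s$ partial injections $x\mapsto x\cdot T_i$. It defines contractions by $U_if(x)=f(x\cdot T_i)$, with value $0$ where $x\cdot T_i$ is undefined. We write $A_H$ for the resulting operator $A_s$. Induced subgraphs of the Toeplitz graph are examples, with $x\cdot w=w^{-1}x$. A vertex $x$ is a \emph{root} of a comb in $H$ if, for each pair $(w,v)$ of the comb, the word $wv$ labels a path in $H$ from $x$.

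We need the following remark. Suppose that $\|A_{H-Y}\|\le\lambda$ for a set $Y$ of vertices, and let $Y'$ be the set of vertices at distance more than $t$ from $Y$. Then $A_H^t\one_{Y'}=A_{H-Y}^t\one_{Y'}$. So any spectral projector $P$ of $A_H$ for a subset of $\{|x|\ge\lambda+1\}$ satisfies
\begin{equation}\label{eq:loc}
\|\one_{Y'}P\|\le\big(\lambda/(\lambda+1)\big)^t .
\end{equation}

\begin{lemma}\label{l:graph}
Let $\kappa=1$, $m\le27$, $s\le d$, and let $k$ be large. A labeled graph $H$ on $s$ letters with no root of an $m$-comb has $\|A_H\|\le\lambda_m(s)$.
\end{lemma}
\begin{proof}
The case $s=0$ is trivial. If $m=0$, then $H$ is a forest, so $\|A_H\|\le2\sqrt{2s}$. We proceed by induction on $s$. Let $H$ have $s+1$ letters and no root of an $(m+1)$-comb, and let $H'$ be its restriction to the first $s$ letters. By induction $\|A_s\|\le\lambda_{m+1}(s)$. We will show that $\|P_0U_gP\|\le\delta$ for every link $g$. Proposition~\ref{p:step} then applies with $N=0$.

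Let $W$ be the set of vertices within distance $t$ in $H'$ of a root of an $m$-comb in $H'$. By induction and \eqref{eq:loc}, $\|(1-\one_W)P\|\le\delta/2$. Let $\Sigma$ be the set of vertices from which $g$ labels a path ending in $W$. Since $U_g\one_W=\one_\Sigma U_g$, it is enough to prove that $\|P_0\one_\Sigma\|\le\delta/2$.

In the universal cover of $H'$, join two lifts of points of $\Sigma$ if their distance is at most $2D$. Every component has fewer than $t$ points. Indeed, $t$ connected points would give words $u_1,\dots,u_t$ as in the definition, hence an $(m+1)$-comb. Let $K=\one_\Sigma A_s^{2D}\one_\Sigma$, and let $\tilde K$ be the same operator on the cover, so that $\|\tilde K\|\le\sigma_s^{2D}$. The row sums of $K^p$ equal those of $\tilde K^p$. A row of $\tilde K^p$ has fewer than $t$ non-zero entries, so its sum is at most $\sqrt t\,\|\tilde K\|^p$. Letting $p\to\infty$ gives $\|K\|\le\sigma_s^{2D}$. Therefore
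\[
\|P_0\one_\Sigma\|^2\le((1+\epsilon)\sigma_s)^{-2D}\|K\|\le(1+\epsilon)^{-2D}\le\delta^2/4,
\]
as required.
\qed\end{proof}

For a word $w$, put $\nabla_R(w)=wZ^Rw^{-1}-Z^R$. We have
\begin{equation}\label{eq:cocycle}
\nabla_R(ww')=\nabla_R(w)+w\nabla_R(w')w^{-1},\qquad\nabla_R(w)^*=\nabla_R(\bar w).
\end{equation}
Moreover, $\rk\nabla_R(w)$ is at most $2R|w|$ and at most $2\rk(w-1)$. Let $\cB(v)$ be a basis of $\im\nabla_1(v)$.

\begin{lemma}\label{l:tail}
If the tuple is balanced and $v$ is a reduced word of length $t^3$, then $t^3\le|\cB(v)|\le2t^3$, $\df_{R_0}(\cB(v))=0$, and $\im\nabla_r(v)=\cP_r\cB(v)$.
\end{lemma}
\begin{proof}
Let $v_0,\dots,v_{t^3}$ be the prefixes of $v$. Let $b_i$ (for vertices) and $b_i'$ (for edges) be the boundary forms of the path $\{v_i^{-1}\}$, and let $a_i,a_i'$ be those of the path $\{v_i^*\}$. By \eqref{eq:comm} and \eqref{eq:cocycle},
\[
\nabla_1(v)x=\sum_{i=1}^{t^3}\pm\big(\langle b_i',x\rangle\,a_{\alpha(i)}-\langle b_{\beta(i)},x\rangle\,a_i'\big),\qquad\{\alpha(i),\beta(i)\}=\{i-1,i\}.
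\]
By (B1), both families have defect zero at scale $R_0$. So the rank of $\nabla_1(v)$ is the number of values of $\alpha$ plus the number of values of $\beta$, which lies between $t^3$ and $2t^3$. For the same reason $\df_{R_0}(\cB(v))=0$, and $x\mapsto(\nabla_1(v)Z^ix)_{i<r}$ is onto $(\im\nabla_1(v))^r$. The last assertion now follows from
\[
\nabla_r(v)=\sum_{i<r}(Z+\nabla_1(v))^{r-1-i}\,\nabla_1(v)\,Z^i ,
\]
since the powers below $r$ of $Z+\nabla_1(v)$ and of $Z$ generate the same space from $\im\nabla_1(v)$.
\qed\end{proof}

For a comb $\cT$, let $\cB(\cT)$ be the list of the vectors $wy$ with $(w,v)\in\cT$ and $y\in\cB(v)$. For an $m$-comb its length is between $S_m$ and $2S_m$. The central step is the following.

\begin{lemma}\label{l:comb}
With high probability, $\df_{R_m}(\cB(\cT))\le\eta_mR_mS_m$ for all $m\le27$ and all $m$-combs $\cT$.
\end{lemma}

There are exponentially many combs in $k$, so we need exponentially small failure probabilities. We prepare with two lemmas.

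Let $\Delta=\lfloor k/12Dt\rfloor$, let $p\le2t$, and let $\bM$ be a quotient of $\F[z]$ that is a field of degree between $\Delta$ and $2k$. Call an $\F$-linear map $f:V\to\bM^p$ \emph{rich} if it has displacement rank $O(t^2)$ and, for some $\bM$-basis $\beta$, its image contains a subspace of codimension $O(t^2)$ of $\cP_\Delta\beta$. Suppose that $w_1,\dots,w_p$ are distinct elements of a tree with at most $3Dt$ edges, in balanced letters. Then the reduction of $x\mapsto(w_ix)_i$ to $\bM^p$ is rich by (B2). It stays rich if each coordinate is multiplied by a unit and changed by a map of rank $O(j)$.

\begin{lemma}\label{l:flanders}
Let $f$ be rich, $\rho\le k$ and $R\le k/t^3$. Let $\cY\subseteq\bM^p$ be an $\F$-subspace such that $\Phi_y:x\mapsto\sum_iy_if_i(x)$ has rank at most $\rho$ for every $y\in\cY$. Then $\dim\cP_R\cY\le60Dt\rho+o(tk)$.
\end{lemma}
\begin{proof}
Extend the scalars from $\F$ to a field of rational functions over $\F$. This field is infinite, and the extension of $\bM$ is still a field. Let $y_0$ attain the largest rank $\rho'$ in the extended space $\cY$. Some $\rho'\times\rho'$ minor of $\Phi_y$ is a non-zero polynomial of degree $\rho'$ in $y$, and it vanishes to order at least $\rho'-\rho$ at every $\F$-point. By the Schwartz--Zippel lemma with multiplicities (\cite{dkss}), its average order of vanishing is at most $\rho'/q$. Hence $\rho'\le2\rho$.

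Let $X=\ker\Phi_{y_0}$ and $W=\im\Phi_{y_0}$. As in Flanders' argument \cite{flanders}, $\Phi_yX\subseteq W$ for all $y\in\cY$, since otherwise $\Phi_{y_0+cy}$ would have larger rank for all but finitely many $c$. It follows that $\Phi_yX\subseteq\cP_RW$ for all $y\in\cP_R\cY$. Since $\Phi_{y_0}$ has displacement rank $O(t^2)$, (D2) gives $\dim\cP_RW\le2\rho+o(k)$.

Let $b$ be the codimension of the $\bM$-span of $f(X)$. Choose $b$ elements of $\beta$ that are independent modulo this span. Their multiples by $\cP_\Delta$ span a space of dimension $b\Delta$ that meets $f(X)$ trivially. So $b\Delta\le2\rho+O(t^2)$.

Take $p-b$ vectors of $X$ whose images under $f$ are $\bM$-independent. Evaluating $\Phi_y$ at them maps $\cP_R\cY$ to $(\cP_RW)^{p-b}$, with a kernel of dimension at most $2kb$. Thus $\dim\cP_R\cY\le4t\rho+48Dt\rho+o(tk)$.
\qed\end{proof}

The next lemma uses the comparison of slice rank and analytic rank, due to Adiprasito--Kazhdan--Ziegler \cite{akz} and Cohen--Moshkovitz \cite{cm}. We take it from \cite[Theorem 1.2]{lampert}, which covers all finite fields, in the following form. \emph{If a bilinear map $B:\bA\times\bA\to V$ vanishes on a fraction at least $q^{-\sigma}$ of the pairs, then $B(X,X)\subseteq W$ for some subspaces with $\operatorname{codim}X+\dim W\le C(\sigma+1)$.}

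\begin{lemma}\label{l:quad}
In the field model with $l=0$, let $Q(\alpha)=\sum_{i\le t}\Lambda_i\big(\alpha\cdot\tilde u(\alpha y_i)\big)$. Here $y_i\in\bA$, and the maps $\Lambda_i:\bA\to V$ and $\tilde u$ have displacement rank $O(t)$. Let $B(\alpha,\beta)=Q(\alpha+\beta)-Q(\alpha)-Q(\beta)$. The fraction of $\alpha\in\bA$ with $Q(\alpha)=0$ and $\rk B(\alpha,\cdot)>\rho$ is at most $q^{-c_0\rho+O(t^2)}$.
\end{lemma}
\begin{proof}
Let this fraction be $q^{-\sigma}>0$. By the Cauchy--Schwarz inequality, the four points $\alpha$, $\alpha+\beta$, $\alpha+\beta'$, $\alpha+\beta+\beta'$ are all zeros of $Q$ with probability at least $q^{-4\sigma}$. In that case $B(\beta,\beta')=0$. So there are $X$ and $W$ as above, and $Q$ is additive on $X$ modulo $W$.

Choose one of the counted points $\alpha$ such that at least a fraction $q^{-\sigma}$ of $\alpha+X$ consists of zeros of $Q$. Then
\[
X_1=\{\beta\in X:B(\alpha,\beta)+Q(\beta)\in W\}
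\]
is an additive subgroup of $\bA$ of index at most $q^{C(\sigma+1)}$. Let $X_0$ be the subspace of those $\beta$ with $(\tilde uz-z\tilde u)(\beta y_i)=0$ for all $i$. It has codimension $O(t^2)$. For $\beta\in X_0$ we have
\[
B(\alpha,z\beta)\equiv ZB(\alpha,\beta),\qquad Q(z\beta)\equiv Z^2Q(\beta)
\]
modulo a fixed subspace $W_0$ of dimension $O(t^2)$. If also $\beta,z\beta\in X_1$, we can eliminate $Q(\beta)$ and obtain $(Z-Z^2)B(\alpha,\beta)\in W+Z^2W+W_0$. The kernel of $Z-Z^2$ has dimension $1$. Thus $B(\alpha,\cdot)$ takes at most $q^{C\sigma+O(t^2)}$ values on a subgroup of index at most $q^{C\sigma+O(t^2)}$. Hence $\rho\le C\sigma+O(t^2)$.
\qed\end{proof}

\begin{proof}[of Lemma \ref{l:comb}]
The case $m=0$ follows from Lemma~\ref{l:tail} and Proposition~\ref{p:balanced}. Let $m<27$. Condition on a balanced tuple $(T_1,\dots,T_s)$ for which the bound holds for all $m$-combs in these letters. Fix an $(m+1)$-comb $\cT$ whose link $g$ belongs to $T=T_{s+1}$. Put
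\[
\eta=2\eta_m,\quad S=S_m,\quad R'=R_{m+1},\quad l_0=\lfloor\gamma_mk/D\rfloor,\quad\rho=\eta l_0/(100D).
\]
Note that $R'tS\le\gamma_{m+1}k\le C\rho/D$, and that $D$ is as large as we wish. We will prove that, in a field model depending only on $m$ and $g$,
\begin{equation}\label{eq:goal}
\mathbf{P}\big((T_1,\dots,T_s,T)\text{ is balanced and the bound fails for }\cT\big)\le q^{-c_0\rho}.
\end{equation}
The number of combs is at most $(2d)^{2S_{27}}\le q^{\gamma_{27}k}\le q^{C\rho/D}$. So we can take a union bound within each field model, and then apply Lemma~\ref{l:tv} and Proposition~\ref{p:balanced}. This completes the induction. To prove \eqref{eq:goal} we may condition on admissible $(\fp,\fp')$.

Let $\cB_i=p_i\cB(\cT_i)$. By (D2), $\df_{R_m}(\cB_i)\le\eta R_mS$. Let $Y=\bigoplus_i\cP_{R'}^{\cB_i}$, a space of dimension at most $2R'tS$. For $y\in Y$, let $y_i\in V$ be the evaluation of its $i$-th part. Let $g(a)$ be the approximation of $g$ given by \eqref{eq:iota} or \eqref{eq:link}, and put
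\[
\Psi_a:Y\to V,\qquad\Psi_a(y)=\sum_iu_i\,g(a)\,y_i .
\]
By (D2), $\df_{R'}(\cB(\cT))\le\dim\ker\Psi_a+O(R't^2)$. Since $\eta_{m+1}=16\eta$, failure of the bound implies
\begin{equation}\label{eq:kernel}
\dim\ker\Psi_a\ge15\,\eta R'tS .
\end{equation}
A space $\cY$ of polynomial vectors of degree less than $R'$ has rank at least $\dim\cY/R'$ over $\F(z)$. Therefore, before evaluation,
\begin{equation}\label{eq:closure}
\dim\cP_R\cY\ge R\dim\cY/R'.
\end{equation}
In all three cases below we write $\alpha=a^e$, which is a uniform unit.

\smallskip\noindent
\emph{Case 1: $g=T^e$.} We take $l=0$. Suppose that the tuple is balanced and \eqref{eq:kernel} holds. Let $R=\lfloor R_m/2\rfloor\ge R'$. By \eqref{eq:closure}, $\cP_R\ker\Psi_a$ is a subspace of $\bigoplus_i\cP_{R_m}^{\cB_i}$ of dimension at least $5\eta R_mtS$. Evaluation in $V^t$ loses at most $\eta R_mtS$ dimensions. By (D2), the space $\cY=\{(\iota_ey_i)_i:y\in\ker\Psi_a\}$ thus satisfies
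\begin{equation}\label{eq:large}
\dim\cP_R\cY\ge\eta l_0t=100Dt\rho .
\end{equation}
The map $f(x)=(\iota_eu_i^*x)_i$ is rich by \eqref{eq:iota}, and
\[
\langle x,\Psi_a(y)\rangle=\Tr\Big(\alpha\sum_i\iota_ey_i\cdot f_i(x)\Big).
\]
By Lemma~\ref{l:flanders}, there is $y\in\ker\Psi_a$ for which the linear map $\alpha\mapsto\Psi_a(y)$ has rank greater than $\rho$. A fixed $y$ of this rank lies in the kernel with probability at most $2q^{-\rho}$. As $|Y|\le q^{C\rho/D}$, we obtain \eqref{eq:goal}.

\smallskip\noindent
\emph{Case 2: $g=T^euT^e$.} We take $l=0$ again. For fixed $y$, the map $\alpha\mapsto\Psi_a(y)$ has the form considered in Lemma~\ref{l:quad}. Its polar form satisfies
\[
\langle x,B(\alpha,\beta)\rangle=\Tr\Big(\beta\sum_i\big(\tilde u\alpha\iota_ey_i\cdot\iota_eu_i^*x+\iota_ey_i\cdot\tilde u^*\alpha\iota_eu_i^*x\big)\Big).
\]
Suppose that the tuple is balanced and \eqref{eq:kernel} holds. We have $\tilde u^*\alpha\iota_e\approx\iota_eu^*T^e$, and the $2t$ words $u_i^*$ and $u^*T^eu_i^*$ are distinct in the free group. So $f(x)=(\iota_eu_i^*x,\ \tilde u^*\alpha\iota_eu_i^*x)_i$ is rich. The space of the vectors $(\tilde u\alpha\iota_ey_i,\ \iota_ey_i)_i$, $y\in\ker\Psi_a$, satisfies \eqref{eq:large}, because its projection to the second coordinates does, as in Case~1. By Lemma~\ref{l:flanders}, some $y\in\ker\Psi_a$ has $\rk B(\alpha,\cdot)>\rho$. Lemma~\ref{l:quad} and a union bound over $y$ give \eqref{eq:goal}.

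\smallskip\noindent
\emph{Case 3: $g=T^euT^{-e}$.} We take $l=l_0$, write $\alpha=(b,c)\in\bL^*\times\bK^*$, and write $\Psi_{b,c}$ for $\Psi_a$. Let $M=\lceil2/\eta\rceil$ and take independent copies $c_1,\dots,c_M$ of $c$. By Jensen's inequality, the $M$-th power of the probability of \eqref{eq:kernel} is at most the probability that \eqref{eq:kernel} holds for all the pairs $(b,c_\nu)$. On the latter event, the space
\[
\mathcal{K}=\Big\{(y^1,\dots,y^M):\ y^\nu\in\ker\Psi_{b,c_\nu},\ \sum_\nu y^\nu=0\Big\}
\]
has dimension at least $(15\eta M-2)R'tS\ge14\eta MR'tS$.

Decompose $\alpha\tilde u\alpha^{-1}$ into four blocks according to $\bA=\bL\oplus\bK$. The block from $\bL$ to $\bL$ does not depend on $c$, so it cancels when $\sum_\nu y^\nu=0$. For such $(y^\nu)$ and fixed $c_1,\dots,c_M$ we get
\begin{equation}\label{eq:affine}
\sum_\nu\Psi_{b,c_\nu}(y^\nu)=\sum_iu_i\,\iota_e^*(b\,y_i')+(\text{linear in }b^{-1})+(\text{constant}),
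\end{equation}
where
\[
y_i'=\Theta(\Lambda y_i^1,\dots,\Lambda y_i^M),\qquad\Lambda=\pi_\bK\iota_{-e},\qquad\Theta(v^1,\dots,v^M)=\pi_\bL\tilde u\sum_\nu c_\nu^{-1}v^\nu .
\]

Let $R=\lfloor l/(8MS)\rfloor$, so that $R'\le R\le R_m/2$. We have $\dim\ker\Lambda\le l\le\eta R_mS/2$. By (D2), $\df_{R_m}(\Lambda\cB_i)\le2\eta R_mS$, and then by (D1)
\begin{equation}\label{eq:def2R}
\df_{2R}(\Lambda\cB_i)\le4\eta RS .
\end{equation}
By Lemma~\ref{l:block} and duality, $\pi_\bL\tilde u$ has rank $l-O(j)$ on $\bK$. So $\Theta$ kills a given non-zero tuple with probability at most $q^{-l+O(j)}$. Each space $(\cP_{2R}\Lambda\cB_i)^M$ has dimension at most $l/2$. Hence $\Theta$ is injective on all $t$ of them, except with probability $q^{-l/3}$. Fix $c_1,\dots,c_M$ for which it is.

Let $\cY\subseteq\bL^t$ be the image of $\mathcal{K}$ under $(y^\nu)\mapsto(y_i')_i$. By \eqref{eq:closure}, $\dim\cP_R\mathcal{K}\ge14\eta MRtS$. Evaluate this space on the lists $\Lambda\cB_i$ and apply $\Theta$ for each $i$. By \eqref{eq:def2R}, the image has dimension at least $10\eta MRtS$. Both $\Lambda$ and $\Theta$ have displacement rank $O(j)$. By (D2), this image therefore lies in the sum of $\cP_R\cY$ and a space of dimension $O(tjR)=o(tk)$. Hence \eqref{eq:large} holds.

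The map $f(x)=(\pi_\bL\iota_eu_i^*x)_i$ does not depend on $a$, and it is rich by admissibility. By Lemma~\ref{l:flanders}, for some element of $\mathcal{K}$ the first term of \eqref{eq:affine} has rank greater than $\rho$ as a linear function of $b$. For a fixed $(y^\nu)$ with sum zero and this property, Fourier inversion on $V$ and \eqref{eq:weil} show that \eqref{eq:affine} vanishes with probability at most $q^{-\rho}+3q^{-l/2}$. So the $M$-th power of the probability of \eqref{eq:kernel} is at most
\[
q^{-l/3}+|Y|^M(q^{-\rho}+3q^{-l/2})\le q^{-\rho/2}.
\]
Since $M$ is bounded by an absolute constant, \eqref{eq:goal} follows.
\qed\end{proof}

We can now finish the proof of Proposition~\ref{p:few}. Assume that the tuple is balanced and that the conclusion of Lemma~\ref{l:comb} holds. Let $\kappa=1$ and
\[
S=S_{27},\qquad L=\lfloor S/200\rfloor,\qquad\varrho=\lfloor L/20\rfloor,\qquad F(w)=\rk\nabla_r(w).
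\]

\begin{lemma}\label{l:greedy}
If $|w_0|\le2L$, then every $27$-comb $\cT$ has a pair $(w,v)$ with $F(w_0wv)\ge F(w_0)+0.9\,rt^3-O(t)$.
\end{lemma}
\begin{proof}
The space $X=w_0^{-1}\im\nabla_r(w_0)$ has dimension at most $rS/50$. Consider the $t^{27}$ spaces $w\im\nabla_r(v)=w\cP_r\cB(v)$ for $(w,v)\in\cT$. By Lemma~\ref{l:comb}, (D1) and (D2), the sum of their dimensions exceeds the dimension of their sum by at most $rS/100+o(S)$. Hence
\[
\sum_{(w,v)\in\cT}\dim\big(X\cap w\im\nabla_r(v)\big)\le rS/20 .
\]
Inverting all letters turns a comb into a comb, so the same holds for $\bar w_0$, $\bar w$, $\bar v$. For some pair, the two intersections thus have total dimension at most $rt^3/10$. For any two matrices,
\[
\rk(\Lambda+\Lambda')\ge\rk\Lambda+\rk\Lambda'-\dim(\im\Lambda\cap\im\Lambda')-\dim(\im\Lambda^*\cap\im\Lambda'^*).
\]
Apply this to $\Lambda=\nabla_r(w_0)$ and $\Lambda'=w_0w\nabla_r(v)(w_0w)^{-1}$. By Lemma~\ref{l:tail}, $\rk\Lambda'\ge rt^3$. By \eqref{eq:cocycle}, $\Lambda+\Lambda'$ differs from $\nabla_r(w_0wv)$ by a map of rank $O(t)$.
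\qed\end{proof}

Fix $s$ and consider the Toeplitz graph of the first $s$ letters. Call a vertex $x$ \emph{bad} if the subgraph $H_0$ induced on the ball of radius $\varrho$ around $x$ has $\|A_{H_0}\|>(1+3\epsilon)\sigma_s$. This threshold is at least $\lambda_{27}(s)+2$.

Let $x$ be bad. Let $H_{i+1}$ be the subgraph induced on the vertices of $H_i$ that are within distance $t$, in $H_i$, of a root of a $27$-comb in $H_i$. Suppose that $\|A_{H_i}\|\ge\lambda_{27}(s)+1$. By Lemma~\ref{l:graph} and \eqref{eq:loc}, the part of a top unit eigenvector outside $H_{i+1}$ has norm exponentially small in $t$. So $\|A_{H_{i+1}}\|\ge\|A_{H_i}\|-1/k$. It follows that $H_k$ is not empty.

Start a walk in $H_k$ and extend it in rounds. From a vertex of $H_{i+1}$, go to a root in $H_i$ in at most $t$ steps. Then follow the word $wv$ given by Lemma~\ref{l:greedy}, which ends in $H_i$. Each round adds $t^3+O(t)$ to the length of the label and at least $0.9\,rt^3-O(t)$ to $F$. Stop as soon as the length reaches $L$, which takes fewer than $k$ rounds. At that point $F\ge rL/2$.

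Join both ends of the walk to $x$ by paths of length at most $\varrho$. We obtain a word $w$ with $wx=x$, $|w|\le2L$ and $F(w)\ge rL/2-4r\varrho\ge rL/4$. Thus $\rk(w-1)\ge rL/8$. By the choice of $r$, the number of bad vertices is at most
\[
(2d)^{2L+1}\,n\,q^{-rL/8}\le n\,(2d)^{-2\varrho}.
\]
As in \cite{abs}, we pass from small subgraphs to eigenvalues through the trace. A closed walk of length $2\varrho$ stays within distance $\varrho$ of its origin. Therefore, on the non-zero vectors,
\[
\tr A_s^{2\varrho}\le n\big((1+3\epsilon)\sigma_s\big)^{2\varrho}+n .
\]
So at most $2ne^{-\epsilon\varrho}$ eigenvalues exceed $(1+4\epsilon)\sigma_s$ in absolute value. Since $\varrho=(1+o(1))\gamma_{27}k/(4000r)$, we may take $\theta=\epsilon\gamma_{27}/(25000\,r\ln q)$. Then
\[
4h+8\le1/\theta\le C(\epsilon^{-1}\ln d)^{163}\ln q\le d^{0.41}
\]
for $d\ge d_0(q)$. This proves Proposition~\ref{p:few}.

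\subsection{Proof of Proposition \ref{p:links}}

Put $N=\rk P$ and $T=T_{s+1}$. We extend $P$ and $P_0$ by zero to $\ell^2(V)$.

\smallskip\noindent
\emph{Short links.} Let $T$ be uniform among all Toeplitz matrices, and let $f,f'\in\ell_0^2$ be unit vectors. If $\hat f'$ is the unitary Fourier transform of $f'$, then
\[
\langle f',[T]f\rangle=n^{-1/2}\sum_{x,\xi\ne0}f(x)\,\overline{\hat f'(\xi)}\,\psi(-\langle\xi,Tx\rangle).
\]
Terms with different products $\xi x$ are orthogonal as functions of $T$. By the divisor bound in $\F[z]$, a non-zero polynomial of degree less than $2k$ has $n^{o(1)}$ factorizations $\xi x$. So $\E|\langle f',[T]f\rangle|^2\le n^{-1+o(1)}$. Summing over bases, both $\|P_0[T]P\|_2^2$ and $\|P[T]P_0\|_2^2$ have expectation at most $n^{-5\theta+o(1)}N$. Markov's inequality gives the bound for $T$ and, by taking adjoints, for $T^{-1}$.

\smallskip\noindent
\emph{Long links.} Let $g=T^euT^{e'}$, and use the field model with $l=\lfloor\theta k\rfloor$. By Lemma~\ref{l:tv} and Markov's inequality, it is enough to show that the expectation of $\|PU_gP\|_2^2$, restricted to balanced tuples, is at most $n^{-\theta/2+o(1)}N$.

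For $x,\xi\in\bA$, the Weyl operator $W(x,\xi)$ sends the point mass at $y$ to $\psi(\Tr\xi y)$ times the point mass at $y+x$. These unitaries form an orthogonal basis of the operators on $\ell^2(\bA)$. They commute up to a phase, and $[\Lambda]W(x,\xi)[\Lambda]^{-1}=W(\Lambda x,(\Lambda^*)^{-1}\xi)$ for $\Lambda\in GL(\bA)$. The same definitions apply to $\hat V$.

Let $\hat T=\hat\iota_+^*a\hat\iota_+\in GL(\hat V)$. Then $\hat T^{\pm1}=\hat\iota_\pm^*a^{\pm1}\hat\iota_\pm$, and the first component of $\hat T(x,0)$ is $Tx$. So, on $\ell^2(\hat V)=\ell^2(V)\otimes\ell^2(\cP_j)$, we have $[T]=(1\otimes\phi_1^*)[\hat T](1\otimes\phi_0)$, where $\phi_1$ is the constant function $1$ and $\phi_0$ is the point mass at $0$. The adjoint formula gives $[T^{-1}]$. Consequently
\[
U_g=(1\otimes\phi^*)\,[\hat T^e]\,([u]\otimes J)\,[\hat T^{e'}]\,(1\otimes\phi'),
\]
with fixed vectors $\phi,\phi'$ and a fixed operator $J$, all of norm at most $q^j=n^{o(1)}$. Expanding $J$ in Weyl operators, we get
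\begin{equation}\label{eq:reduce}
\|PU_gP\|_2\le n^{o(1)}\sum_K\big\|Q\,[a^e]\,K\,[a^{e'}]\,Q'\big\|_2 .
\end{equation}
The sum has $n^{o(1)}$ terms, and each $K$ is a Weyl operator times $[\tilde u]$. The projectors $Q$ and $Q'$ are the conjugates of $P\otimes1$ by $[\hat\iota_{-e}]$ and $[\hat\iota_{e'}]$. They have rank $N'=q^jN$.

Let $\Pi$ be the sum of two projectors: onto the span of the point masses at the points of $\bL$, and onto the span of the characters $\psi(\Tr\xi\,\cdot)$ with $\xi\in\bL$. We claim that
\begin{equation}\label{eq:mass}
\E_{\fp,\fp'}\tr(Q\Pi)\le n^{-\theta+o(1)}N .
\end{equation}
The diagonal of $P\otimes1$ vanishes at the points $(0,x')$, both in the basis of point masses and in the basis of characters. So it suffices to bound the probability that $\hat\iota_\pm(x,x')\in\bL$ when $x\ne0$. For $\hat\iota_+$, this requires $\fp'$ to divide $x+z^kx'$. For $\hat\iota_-$, it requires $x$ to annihilate the multiples of $\fp$ in $V$. This happens for at most one $\fp$, since the multiples of two different ones span $V$. Both probabilities are at most $n^{-\theta+o(1)}$, which proves \eqref{eq:mass}.

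Fix admissible $(\fp,\fp')$ and one $K$. Write $a^e=(b,c)\in\bL^*\times\bK^*$ and $G_b=[a^e]K[a^{e'}]$. We abbreviate $[(b,1)]$ to $[b]$ and $[(1,c)]$ to $[c]$. For fixed $c$, the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:cs}
\big(\E_b\|QG_bQ'\|_2^2\big)^2\le N'\,\big\|\E_bG_b^*QG_b\big\|_2^2=N'\,\E_{b,b'}\|QG_bG_{b'}^*Q\|_2^2 .
\end{equation}
The terms $b=b'$ contribute $N'/(|\bL|-1)$ to the last expectation. Fix $b\ne b'$. Let $\beta=(b/b')^{ee'}\ne1$, $Q_1=[b]^{-1}Q[b]$ and $Q_2=[b']^{-1}Q[b']$. Define a seminorm on operators by
\[
\mathcal{N}(X)^2=\E_c\big\|Q_1[c]\,KXK^*\,[c]^{-1}Q_2\big\|_2^2 .
\]
Then $\E_c\|QG_bG_{b'}^*Q\|_2^2=\mathcal{N}([\beta])^2$. We will show that
\begin{equation}\label{eq:last}
\mathcal{N}([\beta])^2\le n^{o(1)}\big(n^{-\theta}N+\tr(Q\Pi)\big).
\end{equation}
Together with \eqref{eq:reduce}, \eqref{eq:mass}, \eqref{eq:cs} and Jensen's inequality, this gives the required expectation.

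Expand $[\beta]$ in the operators $W(x,\xi)$ with $x,\xi\in\bL$. Since $\beta-1$ is invertible in $\bL$, every coefficient has absolute value $1/|\bL|$. Call $x\in\bL$ \emph{exceptional} if $\tilde ux\in\bL$, and $\xi\in\bL$ \emph{exceptional} if $(\tilde u^*)^{-1}\xi\in\bL$. By Lemma~\ref{l:block} there are $n^{o(1)}$ exceptional values. By inclusion and exclusion, it suffices to treat the following groups of terms.

\begin{itemize}
\item \emph{The terms with $x$ and $\xi$ both exceptional.} Their sum has operator norm at most $n^{o(1)}/|\bL|$, so $\mathcal{N}^2\le n^{-2\theta+o(1)}N$.

\item \emph{The terms with one given exceptional $x$.} Their sum is $[\beta]\Pi_x$, where $\Pi_x$ is multiplication by the indicator of $\{y:\pi_\bL y=x/(\beta-1)\}$. Hence
\[
\mathcal{N}^2\le\E_c\tr\big(Q_2\,[c]K\Pi_xK^*[c]^{-1}\big).
\]
The operator $K\Pi_xK^*$ is multiplication by the indicator of a fiber of $\pi_\bL\tilde u^{-1}$. By Lemma~\ref{l:block} and duality, this map has rank $l-O(j)$ on $\bK$. A point outside $\bL$ is therefore moved into the fiber by a random $c$ with probability at most $n^{-\theta+o(1)}$. Since $[b']$ commutes with $\Pi$, we get $\mathcal{N}^2\le n^{-\theta+o(1)}N+\tr(Q\Pi)$.

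\item \emph{The terms with one given exceptional $\xi$.} The same argument applies in the basis of characters, with $(\tilde u^*)^{-1}$ in place of $\tilde u$.

\item \emph{The remaining terms.} Here $KW(x,\xi)K^*$ is, up to a phase, $W(x_1,\xi_1)$ with $\pi_\bK x_1\ne0$ and $\pi_\bK\xi_1\ne0$. Its conjugate by $[c]$ is $W_c=W(cx_1,c^{-1}\xi_1)$. Expanding $Q_2$ in Weyl operators $W'=W(x',\xi')$ gives
\[
\tr(Q_1W_cQ_2W_c^*)=\frac1{|\bA|}\sum_{W'}\tr(Q_1W')\tr(W'^*Q_2)\,\psi\big(\Tr(c^{-1}\xi_1x'-cx_1\xi')\big).
\]
By \eqref{eq:weil}, the mean of the phase over $c$ is at most $3|\bK|^{-1/2}$ in absolute value, unless $x',\xi'\in\bL$. By Parseval's identity,
\[
\mathcal{N}(W(x,\xi))^2\le3|\bK|^{-1/2}N'+|\bL|^2N'^2/|\bA| .
\]
The absolute values of the coefficients add up to at most $|\bL|$. So the whole group has
\[
\mathcal{N}^2\le3|\bL|^2|\bK|^{-1/2}N'+|\bL|^4N'^2/|\bA|\le n^{-\theta+o(1)}N,
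\]
because $\theta\le1/7$ and $N\le n^{1-5\theta}$.
\end{itemize}
There are $n^{o(1)}$ groups. This proves \eqref{eq:last} and Proposition~\ref{p:links}.

\section{Final comments}\label{s:final}

Over a fixed field, $d$ random Toeplitz matrices match $d$ random permutations in the leading term of the second eigenvalue as $d$ grows, although they use only $O(d\log n)$ random bits. This confirms, for large degree, the behavior observed in \cite{cg}.

We have not tried to optimize the exponent $1/500$. The resulting $d_0(q)$ is enormous, and so is the dimension from which the estimates apply. In particular, the theorem gives no guarantee for the parameters tested in \cite{cg}. Those experiments suggest the sharper bound $2\sqrt{2d-1}+o(1)$ for a given $d$, small or large. Our method cannot reach it, because Proposition~\ref{p:step} needs each generator to be a small perturbation of the sum of the previous ones. We have also left aside growing fields and the biregular graphs of \cite{cg}.

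\begin{thebibliography}{99}

\bibitem{akz} Adiprasito, K., Kazhdan, D., Ziegler, T.: On the Schmidt and analytic ranks for trilinear forms. arXiv:2102.03659 (2021)

\bibitem{abs} Arora, S., Barak, B., Steurer, D.: Subexponential algorithms for unique games and related problems. J. ACM \textbf{62} (2015)

\bibitem{bss} Batson, J., Spielman, D.A., Srivastava, N.: Twice-Ramanujan sparsifiers. SIAM J. Comput. \textbf{41} (2012)

\bibitem{bg} Bourgain, J., Gamburd, A.: Uniform expansion bounds for Cayley graphs of $SL_2(\mathbb{F}_p)$. Ann. of Math. \textbf{167} (2008)

\bibitem{bvh} Brailovskaya, T., van Handel, R.: Universality and sharp matrix concentration inequalities. Geom. Funct. Anal. \textbf{34} (2024)

\bibitem{broder-shamir} Broder, A., Shamir, E.: On the second eigenvalue of random regular graphs. In: Proc. 28th FOCS (1987)

\bibitem{cg} Caillat-Grenier, G.: Random Schreier graphs as expanders. arXiv:2305.02154 (2023)

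\bibitem{cm} Cohen, A., Moshkovitz, G.: Structure vs.\ randomness for bilinear maps. Discrete Anal., Paper No.~12 (2022)

\bibitem{dkss} Dvir, Z., Kopparty, S., Saraf, S., Sudan, M.: Extensions to the method of multiplicities, with applications to Kakeya sets and mergers. SIAM J. Comput. \textbf{42} (2013)

\bibitem{ej} Eberhard, S., Jezernik, U.: Babai's conjecture for high-rank classical groups with random generators. Invent. Math. \textbf{227} (2022)

\bibitem{flanders} Flanders, H.: On spaces of linear transformations with bounded rank. J. London Math. Soc. \textbf{37} (1962)

\bibitem{friedman91} Friedman, J.: On the second eigenvalue and random walks in random $d$-regular graphs. Combinatorica \textbf{11} (1991)

\bibitem{friedman08} Friedman, J.: A proof of Alon's second eigenvalue conjecture and related problems. Mem. Amer. Math. Soc. \textbf{195} (2008)

\bibitem{ggr} Garc\'ia-Armas, M., Ghorpade, S.R., Ram, S.: Relatively prime polynomials and nonsingular Hankel matrices over finite fields. J. Combin. Theory Ser. A \textbf{118} (2011)

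\bibitem{ghosh} Ghosh, A.: Metric Diophantine approximation over a local field of positive characteristic. J. Number Theory \textbf{124} (2007)

\bibitem{kkm} Kailath, T., Kung, S.Y., Morf, M.: Displacement ranks of matrices and linear equations. J. Math. Anal. Appl. \textbf{68} (1979)

\bibitem{km} Kleinbock, D., Margulis, G.: Flows on homogeneous spaces and Diophantine approximation on manifolds. Ann. of Math. \textbf{148} (1998)

\bibitem{kt} Kleinbock, D., Tomanov, G.: Flows on $S$-arithmetic homogeneous spaces and applications to metric Diophantine approximation. Comment. Math. Helv. \textbf{82} (2007)

\bibitem{lampert} Lampert, A.: Slice rank and analytic rank for trilinear forms. arXiv:2404.19704 (2024)

\bibitem{lps} Lubotzky, A., Phillips, R., Sarnak, P.: Ramanujan graphs. Combinatorica \textbf{8} (1988)

\bibitem{mop} Mohanty, S., O'Donnell, R., Paredes, P.: Explicit near-Ramanujan graphs of every degree. In: Proc. 52nd STOC (2020)

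\bibitem{nilli} Nilli, A.: On the second eigenvalue of a graph. Discrete Math. \textbf{91} (1991)

\bibitem{sx} Sarnak, P., Xue, X.: Bounds for multiplicities of automorphic representations. Duke Math. J. \textbf{64} (1991)

\bibitem{wlz} Wang, R., Lau, L.C., Zhou, H.: Derandomizing matrix concentration inequalities from free probability. arXiv:2601.08111 (2026)

\bibitem{weil} Weil, A.: On some exponential sums. Proc. Nat. Acad. Sci. USA \textbf{34} (1948)

\end{thebibliography}

\end{document}
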